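# APPROXIMATION AND NON-PARAMETRIC ESTIMATION OF HÖLDER FUNCTIONS OVER HIGH-DIMENSIONAL CUBES: DIMENSION-FREE $L_2$ RATES FOR RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the unit Hölder ball on $[0,1]^d$ in the norm of Schmidt-Hieber (2020), which sums over partial derivatives and measures distance in $\ell_\infty$. The standard ReLU bounds for this ball carry a factor of order $d^d$. We determine how the $L_2$ error under the uniform distribution depends on the dimension, and find no curse of dimensionality.

Fix a smoothness $r>1$. When $d>\log\mathcal N$, the best error of networks with $\mathcal N$ active parameters is of exact order $(\log\mathcal N)^{-r}$. Two hidden layers attain it, and no depth improves it. For regression with uniform design and bounded responses, the minimax risk is of exact order $\min\{1,(\log n)^{-2r}+\sqrt{\log d/n}\}$ when $d>\log n$, and least squares over ReLU networks attains it. For $d\le\log n$ and every $r>0$, the risk is of exact order $d^{-2r}n^{-2r/(2r+d)}$. For $r\le1$ in high dimension, our bounds match up to a power of an iterated logarithm. All constants depend only on $r$. In the uniform norm, or under arbitrary designs, the curse remains.

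## 1 INTRODUCTION

Much of the statistical theory of ReLU networks is stated for Hölder functions on the cube. The benchmark result of Schmidt-Hieber (2020) gives approximation error $\mathcal N^{-r/d}$ with $\mathcal N$ parameters and risk $n^{-2r/(2r+d)}$ with $n$ samples, up to logarithms. These rates describe a fixed dimension. They carry no information once $d$ is much larger than $\log n$, which is the usual situation in applications.

Suh, Zhou & Huo (2023) asked what happens when $d$ grows. They traced a factor $(d+r)^d$ through the bounds for the cube and contrasted it with their bounds for the sphere. They concluded that on the cube the curse persists at every smoothness. They also asked, for the sphere, for lower bounds that are explicit in $d$.

The factor $(d+r)^d$ measures one construction. We ask what the function class itself requires, using the ball on the cube exactly as those two papers define it. For $L_2$ error under the uniform distribution, the cost is exponential in the accuracy and independent of the dimension. The classical rate holds up to $d\approx\log n$. Beyond that point the problem stops getting harder, apart from the price of finding the relevant coordinates.

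| | Suh et al., Theorem 4.4 | Theorem 4.2 | Theorem 4.2 |
|---|---|---|---|
| Design | any | uniform | uniform |
| Regime | $r>0$ | $r>0$, $d\le\log n$ | $r>1$, $d>\log n$ |
| Risk | $\tilde{\mathcal O}\big((d+r)^dn^{-\frac{2r}{2r+d}}\big)$ | $\asymp d^{-2r}n^{-\frac{2r}{2r+d}}$ | $\asymp\min\{1,(\log n)^{-2r}+\sqrt{\log d/n}\}$ |
| Bound | upper | upper and lower | upper and lower |

Table 1: Risk over the Hölder ball on $[0,1]^d$. Constants in $\asymp$ depend only on $r$.

### 1.1 PAPER ROAD MAP AND CONTRIBUTIONS

Theorem 3.1 treats approximation. For $r>1$, accuracy $\varepsilon$ in $L_2$ needs $\exp(\Theta(\varepsilon^{-1/r}))$ parameters in all sufficiently high dimensions. The lower bound allows any depth and unbounded weights.

Theorem 4.2 gives the minimax risk jointly in $n$ and $d$. For every fixed $r>0$, consistent estimation under uniform design is possible exactly when $\log d=o(n)$.

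Proposition 3.3 shows what these results depend on. They fail in the uniform norm and under general designs. They also fail for every linear method, so the networks must select their features.

We fall short of exact orders in two places. For $r\le1$ in high dimension, an iterated logarithm separates our bounds. For $d\le\log n$, our bounds for networks lose a logarithm raised to a power $\mathcal O(1/d)$, although the minimax risk is exact.

### 1.2 RELATED WORKS

***Hölder functions and ReLU networks.*** The fixed-dimensional minimax rate is due to Stone (1982). Network bounds were proved by Yarotsky (2017) and Schmidt-Hieber (2020), and Ghorbani et al. (2020) drew attention to their dependence on $d$. Lu et al. (2021) and Jiao et al. (2023) made the prefactors explicit. Nagler (2026) obtained the optimal uniform rate in width and depth with constants polynomial in $d$. None of these bounds tends to zero uniformly in $d$.

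***Dimension-free structure.*** The closest earlier result is that of Austin (2016), a continuous analogue of the junta theorem of Friedgut (1998). It says that an $\ell_\infty$-Lipschitz function is $\varepsilon$-close in $L_1$ to a function of boundedly many coordinates. This already implies that some dimension-free rate exists. His proof uses $\exp(\mathcal O(\varepsilon^{-2}\log(1/\varepsilon)))$ coordinates, and tabulating a function of them costs a second exponential. Biau (2026) uses influence bounds to estimate monotone functions on the discrete cube. Euclidean Lipschitz classes are studied by Hsu et al. (2021), Bizeul & Klartag (2025) and Zhu & Ren (2027). On the unit cube their bounds grow with $d$.

***Borrowed ideas.*** Lemma C.3 is a real-valued version of the spectral concentration theorem of Kelman et al. (2020). Its proof uses the mixed-norm method for Bohnenblust–Hille inequalities (Bayart et al., 2014; see also Ivanisvili, 2026). Charging more for weaker coordinates, as in Proposition C.2, is standard in sparse approximation and appears in Zhu & Ren (2027). Lemma D.1 smooths the exponential-shift clustering of Miller et al. (2013). The term $\sqrt{\log d/n}$ is the rate of convex aggregation (Tsybakov, 2003).

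***Comparisons.*** To our knowledge, the dimension-free rates and their matching lower bounds are new. So is the Jackson inequality behind them (Lemma B.1 and Proposition B.2). It gives error $j^{-1}$ at degree $j$ for $\ell_\infty$-Lipschitz functions, where the usual influence bound gives $j^{-1/2}$.

## 2 PRELIMINARY DEFINITIONS

Throughout, $\mu$ is the uniform distribution on $[0,1]^d$ and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. The positive constants $c,C$ depend only on $r$ and may change from line to line.

### 2.1 DEFINITION OF DEEP RELU NETWORK

A network with $L$ hidden layers is a function $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma(t)=\max\{t,0\}$ acts coordinatewise. The class $\mathcal F(L,\mathcal N,K)$ consists of networks with at most $L$ hidden layers and at most $\mathcal N$ nonzero weights and biases, whose first layer reads at most $K$ coordinates. We omit $K$ when it is unrestricted and allow $L=\infty$. As in Suh et al. (2023), the weights are not bounded. We write $\pi_B$ for clipping to $[-B,B]$.

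### 2.2 DEFINITION OF HÖLDER BALL OVER CUBE

Write $r=m+\gamma$ with $m\in\mathbb N_0$ and $\gamma\in(0,1]$. Put
$$[g]_\gamma=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|_\infty^\gamma},\qquad \|f\|_{(r)}=\sum_{|\alpha|\le m}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=m}[\partial^\alpha f]_\gamma,$$
and let $\mathcal H_d^r=\{f:\|f\|_{(r)}\le1\}$. This is the ball in Appendix A of Suh et al. (2023), with radius one. For $r\le1$ it is the usual Hölder ball of the $\ell_\infty$ metric. For $r>1$ the sum over $\alpha$ matters, and we make no claim about the larger ball defined by a maximum.

## 3 APPROXIMATION ERROR

Define
$$\mathcal A(L,\mathcal N)=\sup_{f\in\mathcal H_d^r}\ \inf_{\tilde f\in\mathcal F(L,\mathcal N)}\|f-\tilde f\|_2 .$$

**Theorem 3.1** *Let $r>0$, $d\ge1$ and $\mathcal N\ge16$.*

*(I) If $r>1$ and $d>\log\mathcal N$, then*
$$c(\log\mathcal N)^{-r}\le\mathcal A(\infty,\mathcal N)\le\mathcal A(2,\mathcal N)\le C(\log\mathcal N)^{-r}.$$

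*(II) If $r\le1$ and $d>\log\mathcal N$, then*
$$c(\log\mathcal N)^{-r}\le\mathcal A(\infty,\mathcal N)\le\mathcal A(2,\mathcal N)\le C\Big(\frac{\log\log\mathcal N}{\log\mathcal N}\Big)^{r}.$$

*(III) If $d\le\log\mathcal N$, then $\mathcal A(L,\mathcal N)\le Cd^{-r}\mathcal N^{-r/d}$ for $L\ge C\log\mathcal N$, and $\mathcal A(L,\mathcal N)\ge cd^{-r}(L\mathcal N\log\mathcal N)^{-r/d}$ for every $L\ge1$.*

*The upper bounds in (I) and (II) hold for every $d$.*

The proof is in Appendices A–D. We expand $f$ in Walsh functions of the binary digits of $x$, and assign to each term the total number of digits it resolves. Terms of total level above $j$ have $L_2$ norm at most $Cj^{-r}$ in every dimension. About $d^j$ terms remain. We then show that few of them matter: $e^{Cj}$ if $r>1$, and $j^{Cj}$ if $r\le1$.

For the lower bound, the usual disjoint bumps are unsuitable, since a smooth bump fills very little of a high-dimensional cell. We replace them by a random smooth partition of unity. It has exponentially many effective cells, and a single cell dominates on a constant fraction of the cube.

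### 3.1 COMPARISON WITH SCHMIDT-HIEBER (2020)

Theorem 5 of Schmidt-Hieber (2020) needs at least $e^d$ units before it applies. Theorem 3.1 gives the following instead.

**Corollary 3.2** *Let $r>1$ and $0<\varepsilon\le c$. Two hidden layers and $\exp(C\varepsilon^{-1/r})$ parameters approximate $\mathcal H_d^r$ within $\varepsilon$ in $L_2$, for every $d$. If $d\ge C\varepsilon^{-1/r}$, then $\exp(c\varepsilon^{-1/r})$ parameters are necessary at any depth.*

Since $\|f\|_{(2)}\le2\|f\|_{(r)}$ for $r\ge2$, the upper bound for smoothness $2$ also covers a smoothness that grows with $d$, with absolute constants.

### 3.2 WHERE THE CURSE REMAINS

**Proposition 3.3** *Fix $r>0$.*

*(a) Approximating $\mathcal H_d^r$ within $c$ in the uniform norm requires $\mathcal N\ge ce^{cd}$, at any depth.*

*(b) For some design distribution on the cube, the minimax risk in the model of Section 4 is at least $c$ whenever $n\le ce^{cd}$.*

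*(c) For $1\le q\le d$, every linear space of dimension at most $\frac12\binom dq$ is at $L_2$ distance at least $c_{r,q}>0$ from some $f\in\mathcal H_d^r$.*

Part (a) confirms the conclusion of Suh et al. for fixed $r$ in the uniform norm. It also explains why a risk bound that passes through uniform approximation cannot detect our rates.

Part (c) applies to every estimator that is linear in the responses, such as kernel ridge regression with a fixed kernel and penalty. Such an estimator lies in an $n$-dimensional space determined by the design. Its worst-case risk therefore does not tend to zero when $d\to\infty$ and $n$ is polynomial in $d$.

## 4 STATISTICAL RISK BOUND

We observe $n\ge3$ independent pairs $(x_t,y_t)$ from a law $\rho$ with $x\sim\mu$, $|y|\le1$ and $f_\rho=\mathbb E[y\mid x]\in\mathcal H_d^r$. The excess squared risk of an estimator $\hat f$ is $\|\hat f-f_\rho\|_2^2$. Let
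$$R(n,d)=\inf_{\hat f}\sup_\rho\mathbb E\|\hat f-f_\rho\|_2^2 .$$
The *network estimator* over $\mathcal F$ is $\pi_1\hat f_n$, where $\hat f_n\in\mathcal F$ minimizes the empirical squared risk up to $1/n$.

### 4.1 UPPER-BOUND ON EXCESS RISK

**Proposition 4.1** *For $\mathcal F=\mathcal F(L,\mathcal N,K)$ with $\mathcal N\ge2$,*
$$\mathbb E\|\pi_1\hat f_n-f_\rho\|_2^2\le C\,\frac{K\log(2d)+L\mathcal N\log\mathcal N\log n}{n}+2\inf_{f\in\mathcal F}\|f-f_\rho\|_2^2 .$$

This is a standard oracle inequality. We use two of its features: approximation enters through the $L_2$ norm, and $d$ enters only through the choice of $K$ coordinates.

### 4.2 CONVERGENCE RATE OF EXCESS RISK

**Theorem 4.2** *Let $r>0$, $d\ge1$ and $n\ge3$.*

*(I) If $r>1$ and $d>\log n$, then*
$$R(n,d)\asymp\min\Big\{1,\ (\log n)^{-2r}+\sqrt{\frac{\log d}{n}}\Big\}.$$

*(II) If $r\le1$ and $d>\log n$, then with $\ell=\log(16+n/\log d)$,*
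$$c\,\ell^{-2r}\le R(n,d)\le C(\log\ell/\ell)^{2r}.$$

*(III) If $d\le\log n$, then $R(n,d)\asymp d^{-2r}n^{-2r/(2r+d)}$.*

*With an architecture chosen from $n,d,r$, the network estimator attains the upper bounds in (I) and (II) using two hidden layers. It attains (III) up to a factor $C(\log n)^{6r/(2r+d)}$.*

The proof is in Appendix E. For $r>1$, the risk has the same order $(\log n)^{-2r}$ throughout the range $\log n<d\le e^{\sqrt n}$. This rate is slow, but it cannot be improved.

## 5 AN OPEN QUESTION

Can the iterated logarithm be removed when $r\le1$? It comes only from Lemma C.3, which retains $j^{Cj}$ coefficients where $e^{Cj}$ would be needed. The same loss separates the theorem of Kelman et al. (2020) from the Fourier entropy–influence conjecture. Our question may be easier, because a network need not be a sparse Walsh sum.

# A ROADMAP AND NOTATION FOR THE PROOFS

Appendix B proves the Jackson inequality. Appendix C selects terms and builds the networks. Appendix D proves the lower bounds for approximation, and Appendix E treats estimation. Standard tools are collected in Appendix F.

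For a finite set $S\subset[d]\times\{1,2,\dots\}$, let $\chi_S(x)$ be the product, over $(i,\lambda)\in S$, of $-1$ raised to the $\lambda$-th binary digit of $x_i$. These Walsh functions form an orthonormal basis of $L_2(\mu)$, with coefficients $\hat f(S)$.

Let $\lambda_i(S)$ be the largest $\lambda$ with $(i,\lambda)\in S$, or $0$ if there is none. Put $\lambda(S)=\sum_i\lambda_i(S)\ge|S|$. Let $P_{>t}$ be the projection onto the terms with $\lambda(S)>t$.

For $\lambda\ge0$, let $D_{i,\lambda}u$ be $u$ minus its average in $x_i$ over the dyadic interval of length $2^{-\lambda}$ containing $x_i$. This is the projection onto the terms with $\lambda_i(S)>\lambda$. If $u$ is bounded and Lipschitz in $x_i$, then
$$\|D_{i,\lambda}u\|_p\le2^{-\lambda}\|\partial_iu\|_p\quad(p=1,2),\tag{1}$$
$$\|D_{i,\lambda}u\|_2^2\le2^{-\lambda}\int|u|\,|\partial_iu|\,d\mu .\tag{2}$$
Both follow from one-dimensional estimates on a dyadic interval $J$. For (1), use $\operatorname{osc}_Ju\le\int_J|u'|$. For (2), the inequality $(a-b)^2\le2\,\big|a|a|-b|b|\big|$ gives
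$$\operatorname{Var}_Ju\le\tfrac14(\operatorname{osc}_Ju)^2\le\tfrac12\operatorname{osc}_J(u|u|)\le\int_J|u||u'|.$$
From (1) we also obtain
$$\sum_S\lambda_i(S)^2\hat u(S)^2=\sum_{\lambda\ge0}(2\lambda+1)\|D_{i,\lambda}u\|_2^2\le3\|\partial_iu\|_2^2.\tag{3}$$

Finally, for $t>0$, the number of sets $S$ on $k$ given coordinates with $\lambda(S)\le t$ is at most
$$2^t\binom{k+\lfloor t\rfloor}{\lfloor t\rfloor}\le\big(2e(1+k/t)\big)^t.\tag{4}$$

# B A DIMENSION-FREE JACKSON INEQUALITY

**Lemma B.1** *If $[g]_1<\infty$, then $\sum_S\lambda(S)^2\hat g(S)^2\le11\,[g]_1^2$.*

*Proof.* Assume $[g]_1=1$, so that $\sum_i|\partial_ig|\le1$ almost everywhere. Expand $\lambda(S)^2=\sum_{i,l}\lambda_i(S)\lambda_l(S)$. By (3), the terms with $i=l$ contribute at most $3$. The other terms contribute
$$\sum_i\sum_{\lambda\ge0}\ \sum_{l\ne i}\sum_{\kappa\ge0}\|D_{l,\kappa}D_{i,\lambda}g\|_2^2 .$$

Fix $i,\lambda$ and put $u=D_{i,\lambda}g$. For each fixed $x_i$, the function $u$ is $2$-Lipschitz in the other coordinates for the $\ell_\infty$ metric. Hence $\sum_{l\ne i}|\partial_lu|\le2$ almost everywhere. By (2) and then (1),
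$$\sum_{l\ne i}\sum_{\kappa\ge0}\|D_{l,\kappa}u\|_2^2\le2\int|u|\sum_{l\ne i}|\partial_lu|\,d\mu\le4\|u\|_1\le4\cdot2^{-\lambda}\|\partial_ig\|_1 .$$
Summing over $\lambda$ and $i$ gives at most $8$. □

**Proposition B.2** *Let $f\in\mathcal H_d^r$ and $t>0$. Then*
$$\|P_{>t}f\|_2\le Ct^{-r}.\tag{5}$$
*If $r>1$ and $w_i=\|\partial_if\|_{(r-1)}$, then $\sum_iw_i\le m$ and*
$$\sum_{S:\lambda(S)>t}\lambda_i(S)^2\hat f(S)^2\le Ct^{-2(r-1)}w_i^2 .\tag{6}$$

*Proof.* We use induction on $m$. Let $r\le1$, and define
$$g_t(x)=\min_y\{f(y)+t^{1-r}|x-y|_\infty\}.$$
Since $s^r-t^{1-r}s\le t^{-r}$ for all $s\ge0$, we have
$$[g_t]_1\le t^{1-r},\qquad\|g_t\|_\infty\le1,\qquad\|f-g_t\|_\infty\le t^{-r}.\tag{7}$$
Lemma B.1 gives $\|P_{>t}g_t\|_2\le\sqrt{11}\,t^{-r}$, which proves (5).

Now let $r>1$. Each term of $\|f\|_{(r)}$ occurs in at most $m$ of the $w_i$, so $\sum_iw_i\le m$. If $\lambda(S)>t$, then either $\lambda(S)-\lambda_i(S)>t/2$ or $\lambda_i(S)>t/2$.

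Let $Q$ be the projection onto the terms of the first kind. It acts only on the variables other than $x_i$, so it commutes with $\partial_i$. By (3) and the induction hypothesis, these terms contribute to (6) at most
$$3\|Q\partial_if\|_2^2\le3\|P_{>t/2}\partial_if\|_2^2\le Ct^{-2(r-1)}w_i^2 .$$
By (1), the terms of the second kind contribute at most
$$\sum_{\lambda>t/2}\lambda^24^{1-\lambda}w_i^2\le Ct^{-2(r-1)}w_i^2 .$$
This proves (6). Minkowski's inequality now gives
$$t\,\|P_{>t}f\|_2\le\sum_i\Big(\sum_{\lambda(S)>t}\lambda_i(S)^2\hat f(S)^2\Big)^{1/2}\le Ct^{1-r}.\qquad\square$$

# C CONSTRUCTION OF RELU NETWORKS

## C.1 FROM WALSH SUMS TO NETWORKS

**Lemma C.1** *Let $j\ge1$. Let $\Lambda$ be a family of sets with $\lambda(S)\le j$ that together involve at most $K$ coordinates. Then the span of $\{\chi_S:S\in\Lambda\}$ lies in the $L_2$ closure of $\mathcal F(2,8j2^j|\Lambda|,K)$.*

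*Proof.* Each $\chi_S$ is a signed sum of at most $2^j$ indicators of boxes, and each box restricts at most $j$ coordinates to intervals $[a_i,b_i]$. As $\kappa\to\infty$, the function
$$\sigma\Big(1-\kappa\sum_i\big(\sigma(a_i-x_i)+\sigma(x_i-b_i)\big)\Big)$$
converges boundedly to the indicator of the box. With its output weight, it uses at most $6j+2\le8j$ parameters. □

## C.2 SMOOTHNESS ABOVE ONE

**Proposition C.2** *Let $r>1$, $j\in\mathbb N$ and $K=\lceil j^{2r}\rceil$. Every $f\in\mathcal H_d^r$ is within $Cj^{-r}$ of $\mathcal F(2,e^{Cj},K)$ in $L_2$.*

*Proof.* Order the coordinates so that $w_1\ge w_2\ge\cdots$. Then $w_i\le m/i$, and
$$\sum_{i>k}w_i^2\le m^2/k\qquad(k\ge1).\tag{8}$$
Let $B_0=\{i\le j\}$ and $B_b=\{i:2^{b-1}j<i\le2^bj\}$ for $b\ge1$. Put $t_b=j2^{-b/(4r)}$. Let $\Lambda$ consist of the sets $S$ that satisfy three conditions:

1. $\lambda(S)\le j$;
2. $S$ involves only the first $K$ coordinates;
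3. $\sum_{i\in B_b}\lambda_i(S)\le t_b$ for every $b\ge1$.

We bound the squared mass lost through each condition. The first loses at most $Cj^{-2r}$, by (5). The second loses at most $\sum_{i>K}\|D_{i,0}f\|_2^2\le m^2/K$, by (1) and (8). By (6) and (8), the third loses, for a given $b$, at most
$$\frac1{t_b}\sum_{i\in B_b}\sum_{\lambda(S)>t_b}\lambda_i(S)^2\hat f(S)^2\le\frac{Ct_b^{1-2r}}{2^bj}\le Cj^{-2r}2^{-b/2}.$$
The total loss is at most $Cj^{-2r}$.

Apply (4) to each block. Since $|B_b|/t_b\le4^b$,
$$\log|\Lambda|\le\sum_{b\ge0}t_b\log\big(2e(1+4^b)\big)\le Cj .$$
Lemma C.1 completes the proof. □

## C.3 SMOOTHNESS AT MOST ONE

Let $V$ be a finite set and $u:\{\pm1\}^V\to[-1,1]$. Let $\Delta_eu$ be half the change in $u$ when the bit $e$ is flipped. Put $\Phi(u)=1+\sum_{e\in V}\|\Delta_eu\|_1$.

**Lemma C.3** *There are absolute constants $c,C$ such that, for $j\ge1$ and $0<\eta\le1$,*
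$$\sum_{|S|\le j,\ |\hat u(S)|\le\eta}\hat u(S)^2\le Cj^4\eta^{c/j}\Phi(u).$$

*Proof.* Define $1/p_s=1/2+2^{-s-2}$, $k_0=1$, and
$$k_{s+1}=\max\{k_s+1,\lfloor2k_s-2\sqrt{k_s}\rfloor\}.$$
Clearly $k_s\le2^s$. Once $k_s\ge36$, we have $k_{s+1}\ge2k_s(1-\frac32k_s^{-1/2})\ge\frac32k_s$. The product of the factors in parentheses therefore converges, and $k_s\ge c2^s$.

Let $N_s(u)$ be the $\ell_{p_s}$ norm of $(\hat u(S))_{|S|\le k_s}$. We claim that, for all $V$ and $u$,
$$N_s(u)\le4^s\Phi(u)^{1/2}.\tag{9}$$
For $s=0$, the coefficient vector $a$ has $\|a\|_1\le\Phi(u)$ and $\|a\|_2\le1$. The claim follows from $\|a\|_{4/3}^2\le\|a\|_1\|a\|_2$.

Assume (9) for $s$, and write $p=p_s$. For a partition $V=U\sqcup W$, form the matrix $a_{T,T'}=\hat u(T\cup T')$, with $T\subset U$, $T'\subset W$ and $|T|,|T'|\le k_s$. Let $u_y$ be the restriction of $u$ to $y\in\{\pm1\}^W$.

Apply Lemma F.3 to the function $y\mapsto\widehat{u_y}(T)$. Its constant is $(p-1)^{-k_s/2}\le e^{5/8}<2$. Since $\mathbb E_y\Phi(u_y)\le\Phi(u)$, Jensen's inequality gives
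$$\sum_T\Big(\sum_{T'}a_{T,T'}^2\Big)^{p/2}\le2^p\,\mathbb E_yN_s(u_y)^p\le\big(2\cdot4^s\Phi(u)^{1/2}\big)^p .$$
The same bound holds with $T$ and $T'$ exchanged.

We have $1/p_{s+1}=\frac12(1/p+1/2)$. By the Hölder and Minkowski inequalities, $\|a\|_{p_{s+1}}$ is at most the geometric mean of the two mixed $\ell_p(\ell_2)$ norms. Hence
$$\|a\|_{p_{s+1}}\le2\cdot4^s\Phi(u)^{1/2}.$$

Now choose the partition uniformly at random. A set with $|S|\le k_{s+1}$ has both parts of size at most $k_s$ with probability at least $1/2$. This is immediate if $|S|\le k_s+1$, and follows from Chebyshev's inequality if $|S|\le2k_s-2\sqrt{k_s}$. Thus $N_{s+1}(u)^{p_{s+1}}\le2\,\mathbb E\|a\|_{p_{s+1}}^{p_{s+1}}$, which proves (9) for $s+1$.

Take the least $s$ with $k_s\ge j$. Then $2^s\le Cj$ and $2-p_s\ge c/j$. The sum in the lemma is at most $\eta^{2-p_s}N_s(u)^{p_s}\le\eta^{c/j}16^s\Phi(u)$. □

**Proposition C.4** *Let $r\le1$ and $j\in\mathbb N$. Every $f\in\mathcal H_d^r$ is within $Cj^{-r}$ of $\mathcal F(2,(2j)^{Cj})$ in $L_2$.*

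*Proof.* Take $g=g_j$ from (7). Let $u$ be the conditional expectation of $g$ given the first $j$ digits of every coordinate.

Flipping the digit $(i,\lambda)$ moves $x_i$ within a dyadic interval of length $2^{1-\lambda}$. So $\|\Delta_{(i,\lambda)}u\|_1\le2^{-\lambda}\|\partial_ig\|_1$, and $\Phi(u)\le1+j$. For $\eta=(2j)^{-Cj}$ with $C$ large, the bound in Lemma C.3 is at most $j^{-2}$.

Keep the terms of $g$ with $\lambda(S)\le j$ and $|\hat g(S)|>\eta$. These are also terms of $u$, and there are at most $\eta^{-2}$ of them. By (7) and Lemma B.1, their sum is within $Cj^{-r}$ of $f$. Apply Lemma C.1. □

## C.4 LOW DIMENSION

**Proposition C.5** *Let $N\ge3$ and $d\le(4r+2)\log N$. There is a linear space $\mathcal V$ of dimension at most $N$ such that every $f\in\mathcal H_d^r$ is within $Cd^{-r}N^{-r/d}$, in $L_2$, both of $\mathcal V$ and of $\mathcal F(C\log N,N)$.*

*Proof.* Divide the cube into $q^d$ subcubes of side $1/q$. On the subcube with lower corner $z$, let $T_zf$ be the Taylor polynomial of degree $m$. Put $g(v)=(f-T_zf)(z+v/q)$ for $v\in[0,1]^d$.

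The derivatives of $g$ up to order $m$ vanish at $0$, and $\sum_{|\alpha|=m}[\partial^\alpha g]_\gamma\le q^{-r}$. Therefore $\sum_{|\alpha|=m}\|\partial^\alpha g\|_\infty\le q^{-r}$. For $l<m$,
$$\sum_{|\alpha|=l}\|\partial^\alpha g\|_\infty\le(l+1)\sum_{|\beta|=l+1}\|\partial^\beta g\|_\infty .$$
So $\|g\|_{(r)}\le Cq^{-r}$, and (5) gives $\|P_{>d}\,g\|_2\le C(qd)^{-r}$.

On each subcube we thus use a polynomial of degree $m$ and at most $2^d\binom{2d}d\le8^d$ Walsh functions. The resulting approximant has the form
$$v_0(x)+\sum_{|\alpha|\le m}u_\alpha(x)x^\alpha .$$
Here $v_0$ is a combination of at most $(16q)^d$ box indicators. Each $u_\alpha$ is constant on subcubes and bounded by $2^m$.

Realize the indicators as in Lemma C.1. Realize the at most $(d+1)^m$ products by Lemma F.4, each to accuracy $(qd)^{-r}(d+1)^{-m}$. The depth is at most $C\log(2qd)$. Both the number of parameters and the dimension of the linear space are at most $(C_1q)^d$, for some $C_1=C_1(r)$.

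If $N^{1/d}\ge C_1$, take $q=\lfloor N^{1/d}/C_1\rfloor$. Otherwise $d\asymp\log N$ and $N^{-r/d}\asymp1$. In that case use all terms of $f$ with $\lambda(S)\le j=\lfloor\eta\log N\rfloor$. For small $\eta=\eta(r)$ and $N\ge C$, (4) and Lemma C.1 bound the dimension and the size by $N$, and (5) bounds the error. For $N<C$, the zero function suffices. □

**Upper bounds in Theorem 3.1.** For (I) and (II), take the largest $j$ allowed by Proposition C.2 or C.4. If there is none, $\mathcal N$ is bounded and the zero network suffices. Part (III) is Proposition C.5. □

# D LOWER BOUNDS FOR APPROXIMATION

## D.1 A SMOOTH PARTITION OF UNITY

**Lemma D.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\in\mathbb N$, $M\ge1$ and $h=M^{-1/k}/C_0$. There are finitely many smooth functions $p_z\ge0$ on $[0,1]^k$ with $\sum_zp_z=1$ such that:*

*(a) $|\partial^\alpha p_z|\le C_{|\alpha|}h^{-|\alpha|}p_z$, where $C_{|\alpha|}$ depends only on $|\alpha|$;*

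*(b) the disjoint sets $A_z=\{p_z\ge3/4\}$ have measures $\mu_z$ with $\sum_z\mu_z\ge1/28$ and $\sum_z\mu_z^2\le28/M$.*

*Proof.* Let $\psi(u)=\sqrt{1+u^2}$. For $b\in Z=\{0,\dots,\lceil1/h\rceil\}$ and $t\in[0,1]$, put
$$q_b(t)=\frac{e^{-\psi(t/h-b)}}{\sum_{b'\in Z}e^{-\psi(t/h-b')}}\le e^{2-|t/h-b|}.$$
For any $h\le1$, both $h^{-1}\int_0^1\sqrt{q_b}$ and $\sum_b\sqrt{q_b(t)}$ are bounded by absolute constants. We may therefore fix $C_0$ so that
$$\sum_b\Big(\int_0^1\sqrt{q_b}\Big)^2\le C_0h.\tag{10}$$

For $z\in Z^k$, let $q_z(x)=\prod_iq_{z_i}(x_i)$. Take independent standard exponential variables $E_z$, and define
$$T_z(x)=\frac{E_z}{q_z(x)},\qquad p_z(x)=\frac{T_z(x)^{-2}}{\sum_{z'}T_{z'}(x)^{-2}} .$$

*Derivatives.* With $\phi_b(t)=-2\psi(t/h-b)$,
$$\partial_ip_z=p_z\Big(\phi_{z_i}'(x_i)-\sum_{z'}p_{z'}\,\phi'_{z'_i}(x_i)\Big).$$
For $l\ge1$ we have $|\phi_b^{(l)}|\le C_lh^{-l}$. Leibniz's rule and induction on $|\alpha|$ give (a), for every realization of the $E_z$.

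*One cell often dominates.* Fix $x$. The $T_z(x)$ are independent exponentials whose rates $q_z(x)$ sum to one. Their minimum $\tau$ is a standard exponential, and it is attained at $z$ with probability $q_z(x)$. Given $\tau$ and the minimizer $z$, each other $T_{z'}-\tau$ is exponential with rate $q_{z'}(x)$. Hence
$$\mathbb E\big[1/p_z-1\mid\tau,z\big]\le\sum_{z'}q_{z'}(x)\int_0^\infty\frac{\tau^2\,ds}{(\tau+s)^2}=\tau .$$
If $\tau\le1/6$, Markov's inequality shows that $p_z\ge3/4$ with conditional probability at least $1/2$. Thus
$$\mathbb E\sum_z\mu_z\ge\tfrac12(1-e^{-1/6})\ge\tfrac1{14}.$$

*The cells are small.* If $x\in A_z$, then $z$ is the minimizer at $x$. So
$$\mathbb P(x,x'\in A_z)\le\min\{q_z(x),q_z(x')\}\le\sqrt{q_z(x)q_z(x')}.$$
Integrating and using (10) gives $\mathbb E\sum_z\mu_z^2\le(C_0h)^k=1/M$.

Some realization therefore has $\sum_z\mu_z-\frac M{28}\sum_z\mu_z^2\ge\frac1{28}$. Since $\sum_z\mu_z\le1$, it satisfies (b). □

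**Lemma D.2** *Let $1\le k\le d$, $M\ge1$ and $a=c_1k^{-r}M^{-r/k}$, where $c_1=c_1(r)\le1/2$ is small. Then $\mathcal H_d^r$ contains at least $e^{cM}$ functions of the first $k$ coordinates that are bounded by $a$ and are pairwise at $L_2$ distance at least $a/11$.*

*Proof.* For signs $\omega=(\omega_z)$, put $f_\omega=a\sum_z\omega_zp_z$. By Lemma D.1(a), $\|\partial^\alpha f_\omega\|_\infty\le Cah^{-|\alpha|}$ for $|\alpha|\le m+1$.

For $|\alpha|=m$ this gives $[\partial^\alpha f_\omega]_1\le Cakh^{-m-1}$. Interpolating with the sup-norm bound gives $[\partial^\alpha f_\omega]_\gamma\le Cak^\gamma h^{-r}$. At most $(k+1)^m$ multi-indices contribute to the norm, so $\|f_\omega\|_{(r)}\le Ca(k/h)^r\le1$.

On $A_z$ we have $\omega_zf_\omega\ge a/2$. Hence
$$\|f_\omega-f_{\omega'}\|_2^2\ge a^2\sum_{z:\,\omega_z\ne\omega'_z}\mu_z .$$
Fix $\omega'$ and choose $\omega$ uniformly. By Hoeffding's inequality, the last sum is below $\frac14\sum_z\mu_z$ with probability at most
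$$\exp\Big(-\frac{(\sum_z\mu_z)^2}{8\sum_z\mu_z^2}\Big)\le e^{-cM}.$$
A greedy selection gives $e^{cM}$ functions with squared distances at least $a^2/112$. □

## D.2 LOWER BOUNDS IN THEOREM 3.1

A network with more than $\mathcal N$ hidden layers is constant, so we may assume $L\le\mathcal N$. Apply Lemma D.2 with
$$k=\min\{d,\lceil\log\mathcal N\rceil\},\qquad M=C_2L\mathcal N\log\mathcal N .$$

Suppose that $\mathcal A(L,\mathcal N)<a/50$, and choose an approximating network for each function in the packing. By averaging, we can fix its last $d-k$ inputs without increasing the error. This does not increase the number of parameters. Then clip the network at $a$.

We obtain $e^{cM}$ clipped networks on $[0,1]^k$ that are $a/20$-separated in $L_2$, and hence $a/800$-separated in $L_1$. Lemma F.1 gives $cM\le CL\mathcal N\log\mathcal N$, which is false for large $C_2$. Therefore
$$\mathcal A(L,\mathcal N)\ge ck^{-r}(L\mathcal N\log\mathcal N)^{-r/k}.$$
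This is (III). If $d>\log\mathcal N$, the last factor is at least $\mathcal N^{-3r/k}\ge e^{-3r}$, which gives (I) and (II). Corollary 3.2 follows by solving (I) for $\mathcal N$. □

## D.3 PROOF OF PROPOSITION 3.3

By the Gilbert–Varshamov bound, there is a set $\mathcal Z\subset\{0,1\}^d$ with $|\mathcal Z|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Fix a smooth function $\phi$ with $0\le\phi\le1$, $\phi(0)=1$, and $\phi=0$ on $[1/20,\infty)$. The bumps $\phi(|x-z|_2^2/d)$, $z\in\mathcal Z$, have disjoint supports.

A derivative of order at most $m+1$ involving $s$ distinct coordinates is bounded by $Cd^{-s}$. There are at most $Cd^s$ such derivatives. So for a small $a=a(r)\le1/2$, every function $a\sum_z\omega_z\phi(|x-z|_2^2/d)$ lies in $\mathcal H_d^r$. It takes the value $a\omega_z$ at $z$.

Under the uniform measure on $\mathcal Z$, at least $e^{c|\mathcal Z|}$ of these functions are pairwise $a/2$-separated in $L_1$. If networks approximate them within $a/8$ uniformly, Lemma F.1 gives
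$$c|\mathcal Z|\le\mathcal N\log(2d)+C\mathcal N^2\log\mathcal N .$$
This proves (a). Lemma F.2, with the uniform design on $\mathcal Z$, proves (b).

For (c), consider the functions $\prod_{i\in I}(2x_i-1)$ with $|I|=q$. They are orthogonal, have squared $L_2$ norm $3^{-q}$, and have Hölder norm at most $C_{r,q}$. By Bessel's inequality, their average squared distance to the given space is at least $3^{-q}/2$. □

# E PROOFS OF PROPOSITION 4.1 AND THEOREM 4.2

## E.1 PROOF OF PROPOSITION 4.1

Let $\mathcal E_D$ denote the empirical squared risk, and put
$$\Xi=\|\pi_1\hat f_n-f_\rho\|_2^2-2\big(\mathcal E_D(\pi_1\hat f_n)-\mathcal E_D(f_\rho)\big).$$
Let $H$ be the logarithm of the largest empirical $L_1$ covering number of $\pi_1\mathcal F$ at scale $1/(80n)$. Lemma F.5 gives $\mathbb P(\Xi>t)\le14e^{H-nt/5136}$ for $t\ge1/n$. Hence $\mathbb E\,\Xi\le C(1+H)/n$, and Lemma F.1 bounds $H$.

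For every $f\in\mathcal F$ we have $\mathcal E_D(\pi_1\hat f_n)\le\mathcal E_D(f)+1/n$. Also $\mathbb E[\mathcal E_D(f)-\mathcal E_D(f_\rho)]=\|f-f_\rho\|_2^2$. Combining these facts proves the proposition. □

## E.2 UPPER BOUNDS IN THEOREM 4.2

The risk of a clipped estimator is at most $4$. We may therefore assume that the claimed bound is below a small constant, and in particular that $n$ is large.

(I) Take
$$j=\big\lfloor c\min\{\log n,(n/\log d)^{1/(4r)}\}\big\rfloor ,$$
with $c$ small enough that the size in Proposition C.2 is at most $n^{1/4}$. Proposition 4.1 bounds the risk by
$$C\Big(\frac{j^{2r}\log d}{n}+n^{-1/2}+j^{-2r}\Big)\le C\Big((\log n)^{-2r}+\sqrt{\frac{\log d}n}\Big).$$

(II) Take $L=2$ and $K=\mathcal N=\lfloor(n/\log d)^{1/4}\rfloor$. The first term in Proposition 4.1 is at most $Ce^{-\ell/2}$. By Theorem 3.1(II), the second is at most $C(\log\ell/\ell)^{2r}$.

(III) Put $N=d^{-2r}n^{d/(2r+d)}$. For large $n$ we have $N\ge n^{1/(4r+2)}$, so Proposition C.5 applies. Let $(\varphi_\nu)$ be an orthonormal basis of $\mathcal V$, and estimate each coefficient by $n^{-1}\sum_ty_t\varphi_\nu(x_t)$. Each estimate is unbiased and has variance at most $1/n$. Since $d^{1/d}$ is bounded, the risk is at most
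$$N/n+Cd^{-2r}N^{-2r/d}\le Cd^{-2r}n^{-2r/(2r+d)}.$$

For the network estimator, define $N$ using $n'=n/\log^3n$ in place of $n$, and use $\mathcal F(C\log N,N,d)$. Proposition C.5 still applies. The first term in Proposition 4.1 is at most $CN/n'$, so the same bound holds with $n'$ in place of $n$. □

## E.3 LOWER BOUNDS IN THEOREM 4.2

Apply Lemma D.2 with $k=\min\{d,\lceil\log n\rceil\}$ and $M=M_0n^{k/(2r+k)}$. Then $na^2\le n^{k/(2r+k)}$. For a large constant $M_0$, Lemma F.2 gives
$$R(n,d)\ge ck^{-2r}n^{-2r/(2r+k)}.$$
This proves (III). For $d>\log n$ it gives $R(n,d)\ge c(\log n)^{-2r}$, which proves (I) and (II) when $\log d\le\sqrt n$ or $d$ is bounded. Assume from now on that $\log d>\sqrt n$ and that $d$ is large.

*Case $r>1$.* Let $s=\lceil C_3\sqrt{n/\log d}\,\rceil$, so that $s\le\sqrt d$. For $|I|=s$, the function
$$f_I=\frac1{4s}\sum_{i\in I}(2x_i-1)$$
lies in $\mathcal H_d^r$, and $\|f_I-f_{I'}\|_2^2=|I\triangle I'|/(48s^2)$.

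The Gilbert–Varshamov bound for constant-weight codes gives $e^{cs\log d}$ such sets with pairwise symmetric differences at least $s/2$. For large $C_3$, Lemma F.2 applies. It yields $R(n,d)\ge c/s\ge c\min\{1,\sqrt{\log d/n}\}$.

*Case $r\le1$.* Apply Lemma D.1 with $k=\lceil\ell\rceil\le d/2$ and $M=M_0e^{2\ell}$. Then $h\asymp1$. For a map $\iota$ from the cells to $\{k+1,\dots,d\}$, define
$$f_\iota(x)=a\sum_zp_z(x_1,\dots,x_k)\,(2x_{\iota(z)}-1),\qquad a=c\ell^{-r}.$$
We have $\|f_\iota\|_\infty\le a$ and $[f_\iota]_1\le Cak$. So $f_\iota\in\mathcal H_d^r$ when $c$ is small.

Suppose that $\iota(z)\ne\iota'(z)$. On $A_z$, the coefficients of $2x_{\iota(z)}-1$ in $f_\iota$ and $f_{\iota'}$ differ by at least $a/2$. Hence
$$\|f_\iota-f_{\iota'}\|_2^2\ge\frac{a^2}{12}\sum_{z:\,\iota(z)\ne\iota'(z)}\mu_z .$$

Let $d'=d-k$, $u_z=\mu_z/\max_{z'}\mu_{z'}$ and $U=\sum_zu_z$. Lemma D.1(b) gives $U\ge c\sqrt M$. Fix $\iota'$, choose $\iota$ uniformly, and put $Y=\sum_zu_z1\{\iota(z)=\iota'(z)\}$. Convexity gives $\mathbb E\,(d')^Y\le e^U$. Therefore
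$$\mathbb P(Y\ge U/2)\le\exp(-c\sqrt M\log d).$$
A greedy selection gives a $ca$-separated family of log-cardinality at least $c\sqrt M\log d\ge c\sqrt{M_0}\,n$. For large $M_0$, Lemma F.2 yields $R(n,d)\ge c\ell^{-2r}$. □

# F USEFUL LEMMAS

**Lemma F.1** *Let $\mathcal N\ge2$, $B>0$ and $0<\eta\le1$. For every probability measure $P$ on the cube, the logarithm of the $\eta B$-covering number of $\pi_B\mathcal F(L,\mathcal N,K)$ in $L_1(P)$ is at most*
$$K\log(2d)+CL\mathcal N\log\mathcal N\log(2/\eta).$$

*Proof.* There are at most $(2d)^K$ choices of input coordinates. After deleting units with no outgoing weight, at most $\mathcal N$ hidden units remain. So there are at most $(C\mathcal N)^{C\mathcal N}$ patterns of nonzero parameters. Each pattern gives a class of pseudo-dimension at most $CL\mathcal N\log\mathcal N$ (Bartlett et al., 2019), and clipping does not increase it. A $[-B,B]$-valued class of pseudo-dimension $v\ge1$ has log-covering number at most $Cv\log(2/\eta)$ (Haussler, 1992). □

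**Lemma F.2** *(Fano.) Fix any design distribution. Suppose that $\mathcal H_d^r$ contains $J$ functions bounded by $1/2$, with pairwise $L_2$ distances between $\delta$ and $D$. If $\log J\ge C(1+nD^2)$ for a suitable absolute constant $C$, then the minimax risk is at least $\delta^2/8$.*

*Proof.* Take $y\in\{\pm1\}$ with conditional mean $f(x)$. The divergence between two of the resulting sample laws is at most $\frac43nD^2$. Apply Fano's inequality. □

**Lemma F.3** *(Hypercontractivity; O'Donnell, 2014, Chapter 9.) For $u:\{\pm1\}^W\to\mathbb R$ and $1<p\le2$,*
$$\Big(\sum_{|S|\le k}\hat u(S)^2\Big)^{1/2}\le(p-1)^{-k/2}\|u\|_p .$$

**Lemma F.4** *(Yarotsky, 2017, Proposition 3.) For $B\ge1$ and $0<\varepsilon\le1/2$, a ReLU network of depth and size $\mathcal O(\log(B/\varepsilon))$ approximates $(u,v)\mapsto uv$ within $\varepsilon$ on $[-B,B]^2$.*

**Lemma F.5** *(Györfi et al., 2002, Theorem 11.4, with $\epsilon=1/2$ and $\alpha=\beta=t/2$.) Let $|y|\le1$, and let $\mathcal G$ be a class of $[-1,1]$-valued functions whose empirical $L_1$ covering numbers at scale $t/80$ are at most $J$. Then*
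$$\mathbb P\Big(\exists g\in\mathcal G:\ \|g-f_\rho\|_2^2-2\big(\mathcal E_D(g)-\mathcal E_D(f_\rho)\big)\ge t\Big)\le14J\,e^{-nt/5136}.$$
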